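# ONLINE WEIGHTED LOW-RANK APPROXIMATION WITH ONE SPARE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online weighted low-rank approximation, a learner commits to a subspace of $\mathbb R^d$ and then pays the weighted squared distance to an incoming vector. The known algorithms that compete with the best rank-$k$ subspace take time exponential in $d$. We ask how much of this cost remains if the learner may use rank $k+1$. For weights in $[1,\kappa]$, we give a rank-$(k+1)$ algorithm with regret $O(\sqrt T\log(dT))$ and running time $(dT)^{O(\log T)}$, where the hidden factors are polynomial in $k$ and $\kappa$. The comparison is with the exact rank-$k$ optimum. Under the randomized Exponential Time Hypothesis, rank $k$ requires exponential time for every fixed $\kappa>1$, and rank $k+1$ requires time $d^{\tilde\Omega(\log d)}$ once $\kappa>1+1/k$. In that range, and on polynomial horizons, one spare dimension therefore lowers the complexity from exponential to $d^{\tilde\Theta(\log d)}$. The same holds for the offline problem at inverse-polynomial accuracy.

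## 1 INTRODUCTION

The entries of a data matrix are rarely equally reliable. Weighted low-rank approximation (WLRA) accounts for this by seeking a rank-$k$ matrix $X$ that minimizes $\|A-X\|_w^2=\sum_{i,j}w_{ij}(A_{ij}-X_{ij})^2$ (Srebro & Jaakkola, 2003). With equal weights, the singular value decomposition solves the problem. With general weights, it is NP-hard even for $k=1$ (Gillis & Glineur, 2011).

In the online problem, the rows and their weights arrive one at a time. In round $t$ the learner chooses a subspace $V_t\subseteq\mathbb R^d$. It then receives a vector $x_t$ and a diagonal matrix $W_t$, and pays

$$\ell_t(V_t)=\min_{u\in V_t}\|x_t-u\|_{W_t}^2,\qquad\text{where }\|y\|_W^2=y^\top Wy .$$

We assume that $I\preceq W_t\preceq\kappa I$, that $\|x_t\|_{W_t}\le1$, and that the stream is fixed in advance. Writing $L(V)=\sum_{t\le T}\ell_t(V)$, the regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(V_t)-\mathcal C,\qquad \mathcal C=\min_{\dim V=k}L(V).$$

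Thus $\mathcal C$ is the offline WLRA optimum of the stream. A learner has *rank $h$* if $\dim V_t\le h$ in every round.

Our starting point is *Online Low-Rank Approximation via Adaptive Spherical Partitioning* (Anonymous, n.d.). That paper partitions the sphere and runs multiplicative weights over $k$-tuples of centroids, in time exponential in $kd$. It also gives an online-to-offline reduction as evidence that a much faster algorithm is unlikely. The reduction needs the learner's subspaces to be feasible for the offline problem, so it does not apply to a learner of slightly larger rank. This suggests a question.

> *Is exponential time still needed if the learner may use one more dimension than the comparator?*

There is reason to expect that it is. Even offline, iterative thresholding needs rank above $(2\kappa-1)k$ to guarantee the rank-$k$ optimum (Liu & Barber, 2018). We show that one extra dimension removes the exponential cost for every fixed $k$ and $\kappa$.

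**Paper organization.** Section 2 summarizes the results. Section 3 gives the algorithm and the lemmas behind its regret bound. Appendix A discusses related work, and Appendix B collects standard tools. Appendix C constructs the coreset, Appendix D states the lower bounds, and Appendix E treats the offline problem. Appendix F contains the deferred proofs.

## 2 OUR CONTRIBUTIONS

Throughout, $O(\cdot)$ hides factors polynomial in $k$ and $\kappa$, and $O_\varepsilon(\cdot)$ also hides factors polynomial in $1/\varepsilon$.

**Sublinear regret in quasi-polynomial time.** Theorem 3.1 gives a rank-$(k+1)$ learner with regret $O(\sqrt T\log(dT))$ and running time $(dT)^{O(\log T)}$. The best previous guarantee we know against $\mathcal C$ is due to Gogate et al. (2026), whose rank-$k$ learner has regret $\tilde O(\sqrt{dT})$ and running time $(dT)^{O(d)}$. With the spare dimension, $d$ leaves the exponent of the running time and enters the regret only logarithmically.

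**Nearly matching lower bounds.** Theorem D.2 assumes the randomized Exponential Time Hypothesis (ETH). It shows that the spare dimension is necessary: rank $k$ needs exponential time even when all weights are $1$ or $1.01$. For $\kappa>1+1/k$, it also shows that our exponent is optimal on polynomial horizons, up to a power of $\log\log d$. We do not claim optimality when $\kappa\le1+1/k$, or in the dependence on $k$ and $\kappa$.

**High-accuracy offline approximation.** Corollary E.1 finds, in quasi-polynomial time, a rank-$(k+1)$ matrix whose cost exceeds the rank-$k$ optimum by at most an inverse-polynomial fraction of $\|A\|_w^2$. For unstructured weights, the earlier subexponential-time guarantees we know at this accuracy multiply the rank by a factor that grows with $\kappa$.

## 3 ALGORITHM

The algorithm combines two learners. A *reference learner* runs in polynomial time and uses rank about $2\kappa k$. It beats each rank-$k$ comparator $U$ by a margin $D(U)/2$, where $D(U)$ measures how far $U$ is from explaining the reference learner's fits. A *rank-$k$ learner* runs in quasi-polynomial time and expands the loss around those fits. It loses to $U$ by only a small multiple of the same quantity $D(U)$.

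Adding one random direction to the second learner's subspace recovers a fixed fraction of the first learner's advantage. This cancels the second learner's error, whatever the size of $D(U)$.

The rank-$k$ learner is multiplicative weights over copies of Algorithm 2. Each copy follows a short *advice string*, which divides time into phases. For each phase the string lists a few rows of the comparator (a *coreset*), the last round of the phase, and a signed eigenvector index. We enumerate all strings of the length given in Lemma 3.5.

---

**Algorithm 1** Regret Minimization with One Spare Dimension

**Input:** rank $k$, weight bound $\kappa$, horizon $T$, accuracy $\varepsilon$

1. Start the reference learner and one copy of Algorithm 2 per advice string.
2. **For** $t=1,\dots,T$:
   - Draw the reference subspace $F_t$.
   - Let each copy propose a $d\times k$ matrix, and select one, $U_t$, by multiplicative weights.
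   - Draw $f_t$ uniformly from an orthonormal basis of $\mathrm{col}(U_t)+F_t$. Take $f_t=0$ if this space is trivial.
   - Play $V_t=\mathrm{col}(U_t)+\mathrm{span}(f_t)$ and receive $(x_t,W_t)$.
   - Update the reference learner, the copies, and their weights.

---

**Algorithm 2** Gaussian Expert

**Input:** an advice string

1. Set $M\leftarrow0\in\mathbb R^{d\times k}$ and $\gamma\leftarrow\varepsilon^2/\sqrt{2k}$.
2. **For** each phase:
   - In each round $t$, compute $\Sigma_t$ by (4) and propose $U\sim\mu(M,\Sigma_t)$. After the round, use the coreset to form the surrogate (3).
   - At the end of the phase, let $f$ be the signed unit eigenvector of the block $S_t$ of $\Sigma_t$ named by the advice. Set $\mathrm{vec}(M)\leftarrow\mathrm{vec}(M)+\gamma f$.

---

Our main result is the following. Its proof and those of the lemmas below appear in Appendix F.

**Theorem 3.1.** *For a suitable $\varepsilon=1/\mathrm{poly}(k,\kappa)$, Algorithm 1 has rank $k+1$, expected regret $O\big(\sqrt{T\log T\log(dT)}\big)$, and running time $(dT)^{O(\log T)}$.*

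### 3.1 THE SPARE DIRECTION

The first lemma measures what one random direction is worth. The direction is chosen without knowing $x_t$ or $W_t$.

**Lemma 3.2.** *Let $V\subseteq F$ be subspaces with $1\le\dim F\le n$, and let $f$ be uniform on an orthonormal basis of $F$. With $\tau=1/(\kappa n)$,*

$$\mathbb E\,\ell_t(V+\mathrm{span}(f))\le(1-\tau)\,\ell_t(V)+\tau\,\ell_t(F).$$

### 3.2 THE REFERENCE LEARNER

The reference learner maintains a matrix $Q_t$ in $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \mathrm{tr}\,Q\le k\}$, starting from $Q_1=0$.

It selects each eigenvector of $Q_t$, of eigenvalue $q_i$, with probability $\pi_i=\min(1,2\kappa q_i)$, and lets $F_t$ be the span of the selected vectors. To make the selection, it lays half-open intervals of lengths $\pi_i$ end to end and keeps those that meet a uniformly random translate of $\mathbb Z$. Hence $\dim F_t\le\lceil2\kappa k\rceil$.

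After the round it solves

$$x_t=Q_ty_t+\tfrac12W_t^{-1}(I-Q_t)y_t\tag{1}$$

for $y_t$. It records the *fit* $v_t=Q_ty_t$ and the *weighted residual* $g_t=W_t(x_t-v_t)$. Then $Q_{t+1}$ is the Frobenius projection of $Q_t+y_ty_t^\top/\sqrt T$ onto $\mathcal Q$.

For a $k$-dimensional subspace $U$ with orthogonal projector $P$, put

$$D_t(U)=\|(I-P)v_t\|^2+\|Pg_t\|^2,\qquad D(U)=\sum_{t=1}^TD_t(U).$$

When $U$ is a matrix, $\ell_t$, $L$ and $D$ refer to its column span.

**Lemma 3.3.** *Equation (1) has a unique solution, and it satisfies $\|v_t\|\le1$ and $\|g_t\|\le\sqrt\kappa$. For every $k$-dimensional subspace $U$,*

$$\sum_{t=1}^T\mathbb E\,\ell_t(F_t)\le L(U)-\tfrac12D(U)+O(\sqrt T).$$

The vectors $v_t$ and $g_t$ depend only on the stream. They do not depend on any advice or random choice.

### 3.3 GAUSSIAN EXPERTS

Call $U^*\in\mathbb R^{d\times k}$ *admissible* if its entries are multiples of $1/(4dkT)$, $\|U^*\|_F^2\le k$, and $U^{*\top}U^*\succeq\frac12I$. Fix such a comparator, and fix a *center* $M$ with $\|U^*-M\|_F^2\le k$.

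Consider one round and drop the index $t$. The weighted regression of $v$ on $U^*$ has Gram matrix, coefficient vector and residual

$$H^*=U^{*\top}WU^*,\qquad a^*=(H^*)^{-1}U^{*\top}Wv,\qquad e^*=U^*a^*-v.$$

Appendix C shows that $O_\varepsilon(\log T)$ rows of $U^*$ suffice to compute, in every round, a symmetric matrix $\hat H$ and vectors $\hat a,\hat s$ with

$$\|\hat H-H^*\|=O(\varepsilon),\qquad\|\hat a-a^*\|+\|\hat s-(U^*-M)^\top We^*\|=O(\varepsilon)\|e^*\|.\tag{2}$$

The expert's state is a moment matrix in the convex set

$$\mathcal K=\left\{\Sigma=\begin{pmatrix}1&z^\top\\ z&S\end{pmatrix}\succeq0\ :\ z\in\mathbb R^{dk},\ \ \mathrm{tr}\,S\le k,\ \ S\preceq\varepsilon^2I\right\}.$$

Let $\mu(M,\Sigma)$ be the Gaussian law on matrices $U$ under which $\xi=\mathrm{vec}(U-M)$ has mean $z$ and second moment $S$. A sample may be far from $M$, but it varies little in any one direction.

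Define the following functions of $U$:

$$b=\hat H^{-1}U^\top g,\quad e=U\hat a-v,\quad s=(U-M)^\top We,\quad H=U^\top WU,\quad N=\|b\|^2+\|e\|^2 .$$

The quartic polynomial $\Phi(U)=\|x-U(\hat a+b)\|_W^2$ is an upper bound on $\ell(U)$. We cancel its terms of degree three and four by setting

$$\begin{aligned}\Delta(U)&=2(b-\mathbb Eb)^\top(s-\hat s)+\langle bb^\top-\mathbb Ebb^\top,\ H-\hat H\rangle,\\ \psi(U)&=\Phi(U)-\Delta(U)+\sqrt\varepsilon\,N(U),\end{aligned}\tag{3}$$

with expectations under the current $\mu(M,\Sigma)$. The correction $\Delta$ is small in both places where it is evaluated. At $U^*$ its second factors are small by (2). Under $\mu$ its mean is a sum of covariances, which the constraint $S\preceq\varepsilon^2I$ controls.

**Lemma 3.4.** *Suppose that (2) holds, $\Sigma\in\mathcal K$, and $\varepsilon$ is sufficiently small. Then $\psi(U)=(1,\xi)^\top G\,(1,\xi)$ for a symmetric matrix $G$ with $\|G\|=O(1)$, and*

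$$\mathbb E_{U\sim\mu(M,\Sigma)}\,\ell_t(U)-\ell_t(U^*)\le\langle G,\Sigma-\Sigma^*\rangle+O(\sqrt\varepsilon)\,D_t(U^*).$$

*Here $\xi^*=\mathrm{vec}(U^*-M)$ and $\Sigma^*=(1,\xi^*)(1,\xi^*)^\top$.*

The surrogate loss is linear in $\Sigma$, so the expert can follow the regularized leader. Let $\nu=dk+1$, $p=1+1/\ln\nu$ and $\eta=(T\ln\nu)^{-1/2}$. In a phase that starts in round $t_0$, the expert uses

$$\Sigma_t=\arg\min_{\Sigma\in\mathcal K}J_t(\Sigma),\qquad J_t(\Sigma)=\frac{\|\Sigma\|_p^2}{2\eta}+\sum_{i=t_0}^{t-1}\langle G_i,\Sigma\rangle,\tag{4}$$

where $\|\cdot\|_p$ is the Schatten norm.

### 3.4 REGRET BOUND

In general $\Sigma^*\notin\mathcal K$, so the usual regret bound for (4) does not apply to it. However, the constraint $S\preceq\varepsilon^2I$ can block movement toward $\Sigma^*$ only if some eigenvector of $S_t$ correlates with $\xi^*$. When this happens, the advice ends the phase and moves $M$ closer to $U^*$. There can be only $O_\varepsilon(1)$ such moves.

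**Lemma 3.5.** *For sufficiently small $\varepsilon$ and every admissible $U^*$, some advice string of $O_\varepsilon(\log T\log(dT))$ bits gives Algorithm 2 expected total loss at most*

$$L(U^*)+O(\sqrt\varepsilon)\,D(U^*)+O_\varepsilon\big(\sqrt{T\log d}\big).$$

Theorem 3.1 follows by averaging the bounds of Lemmas 3.3 and 3.5 with the weights from Lemma 3.2.

## A RELATED WORK

**Low-rank approximation.** WLRA with weights in $[1,\kappa]$ is a rank-constrained convex problem with condition number at most $\kappa$. Iterative thresholding matches its rank-$k$ optimum using rank $O(\kappa^2k)$ (Jain et al., 2014), or rank above $(2\kappa-1)k$ with a better thresholding rule (Liu & Barber, 2018). Bhaskara et al. (2021) obtain additive guarantees by adding directions greedily. Lemma 3.2 is an oblivious form of one such greedy step.

Razenshteyn et al. (2016) guess a sketch of an optimal factor when the weights are structured. Our coreset applies that idea to the regression sampling of Drineas et al. (2006). The reference learner is an online form of the matrix perspective relaxation (Bertsimas et al., 2021). The alternative between rounding successfully and learning a direction of the solution resembles global correlation rounding (Barak et al., 2011), which Anderson et al. (2026) apply to entrywise $\ell_p$ approximation.

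**Online learning with experts.** Without weights, the loss is linear in the projector and efficient algorithms are known (Warmuth & Kuzmin, 2008; Nie et al., 2016). The hierarchical algorithms of Anonymous (n.d.) and Gogate et al. (2026) build on Cohen-Addad et al. (2021). We use the weighted loss as formulated by Gogate et al. They also give a polynomial-time method, but for a surrogate loss and without a comparison to $\mathcal C$. Indexing experts by their update times comes from Ben-David et al. (2009). Enumerating samples of logarithmic size is familiar from Lipton et al. (2003).

**Hardness.** Lemma D.3 is assembled from known ideas: birthday repetition (Aaronson et al., 2014), the uniformity test of Chen & Drucker (2010), and amplification for separable measurements (Harrow & Montanaro, 2013). Our addition is the reduction to WLRA with two fixed weights.

## B PRELIMINARIES

**Notation and model.** We assume $d>k$ and $T\ge2$. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. "Sufficiently small" means below some inverse polynomial in $k$ and $\kappa$.

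Algorithms are stated in real arithmetic. Eigendecomposition, sampling, and solving the convex program (4) are each charged polynomial time, and eigenbases are chosen by a fixed rule. A copy of Algorithm 2 that meets an undefined operation or exceeds its polynomial time budget proposes the zero matrix from then on.

**Online learning.** We use three standard bounds; see Shalev-Shwartz (2012).

**Theorem B.1.**

1. *With $n$ experts and losses in $[0,1]$, multiplicative weights has expected regret $O(\sqrt{T\log n})$.*
2. *Projected gradient ascent on linear gains $Y_t$, with step $\eta$ and $Q_1=0$, satisfies $\sum_t\langle Y_t,P-Q_t\rangle\le\|P\|_F^2/(2\eta)+\frac\eta2\sum_t\|Y_t\|_F^2$ for every feasible $P$.*
3. *The iterates (4) satisfy $\sum_{i=t_0}^{t-1}\langle G_i,\Sigma_i\rangle\le J_t(\Sigma_t)+8\eta\ln\nu\sum_{i=t_0}^{t-1}\|G_i\|^2$.*

Part 3 is the usual be-the-leader and stability bound. It applies because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ (Ball et al., 1994), and hence $1/(8\ln\nu)$-strongly convex for the trace norm.

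**Gaussian facts.** A real Gaussian $X$, centered or not, has $\mathbb EX^4\le3(\mathbb EX^2)^2$. Third central moments of a Gaussian vector vanish. If its covariance is at most $\varepsilon^2I$, the Poincaré inequality gives $\mathrm{Var}\,\phi\le\varepsilon^2\,\mathbb E\|\nabla\phi\|^2$ for every polynomial $\phi$.

## C CORESET CONSTRUCTION

The coreset is a set of coordinates. It must give *relative* error in (2), because $\|e^*\|$ can be arbitrarily small.

**Theorem C.1.** *Let $U^*$ be admissible, let $\|U^*-M\|_F^2\le k$, and let $\varepsilon$ be sufficiently small. There is a list of $O_\varepsilon(\log T)$ indexed rows of $U^*$ such that, for every $t\le T$, estimates satisfying (2) can be computed from the list and $(M,W_t,v_t)$.*

*Proof.* Let $Z=[U^*,\ U^*-M]$, with rows $Z_j$. Then $\|Z\|_F^2\le2k$. A *draw* returns $j\in[d]$ with probability $p_j=\|Z_j\|^2/(2k)$, and returns nothing with the remaining probability. A *group* consists of $n_0=\lceil16k^2\kappa^2/\varepsilon^2\rceil$ independent draws.

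Let $\Lambda$ be the diagonal matrix whose $j$th entry is the number of occurrences of $j$ in the group divided by $n_0p_j$, or zero if $p_j=0$. For a fixed round and a fixed vector $y$, the vector $Z^\top W\Lambda y$ is an unbiased estimate of $Z^\top Wy$, and

$$\mathbb E\|Z^\top W(\Lambda-I)y\|^2\le\frac1{n_0}\sum_{j:p_j>0}\frac{\|Z_j\|^2W_{jj}^2y_j^2}{p_j}\le\frac{\varepsilon^2}{8k}\|y\|^2 .$$

By Markov's inequality, with probability at least $3/4$,

$$\|Z^\top W(\Lambda-I)U^*\|_F\le\varepsilon\quad\text{and}\quad\|Z^\top W(\Lambda-I)e^*\|\le\varepsilon\|e^*\|.\tag{5}$$

The group's estimates use only the sampled rows of $U^*$:

$$H'=U^{*\top}W\Lambda U^*,\qquad a'=(H')^{+}U^{*\top}W\Lambda v,\qquad s'=(U^*-M)^\top W\Lambda(U^*a'-v).$$

Under (5) we have $\|H'-H^*\|\le\varepsilon$, so $H'\succeq\frac14I$. Since $U^{*\top}We^*=0$,

$$\begin{aligned}a'-a^*&=-(H')^{-1}U^{*\top}W(\Lambda-I)e^*,\\ s'-(U^*-M)^\top We^*&=(U^*-M)^\top W(\Lambda-I)e^*+(U^*-M)^\top W\Lambda U^*(a'-a^*).\end{aligned}$$

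By (5), both right-hand sides have norm $O(\varepsilon)\|e^*\|$.

Take $m$ independent groups, where $m$ is the least odd integer above $8\ln(2T)$. Let $\hat H,\hat a,\hat s$ be the entrywise medians of their estimates. By Hoeffding's inequality, a majority of the groups satisfy (5), except with probability at most $\exp(-m/8)\le1/(2T)$. When they do, (2) holds. The sequence $(W_t,v_t)$ does not depend on the draws, so a union bound gives one list that works in all rounds. $\square$

## D LOWER BOUND

Write $\mathrm{OPT}_k=\min_{\mathrm{rank}X\le k}\|A-X\|_w^2$, where all weights lie in $[1,\kappa]$. We use the online-to-offline reduction of Anonymous (n.d.), in a form that allows extra rank.

**Lemma D.1.** *Let $0<\delta\le1$. Suppose a rank-$h$ learner has expected regret at most $\delta T/8$ at horizon $T$. Then $O(1/\delta)$ runs of it, with polynomial overhead, find with probability at least $2/3$ a matrix $X$ of rank at most $h$ satisfying $\|A-X\|_w^2\le\mathrm{OPT}_k+\delta\|A\|_w^2$.*

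Call a learner *no-regret* if its expected regret is at most $d^cT^{1-1/c}$ for some constant $c\ge1$. The lower bounds concern randomized Turing machines on rational inputs. Randomized ETH rules out $2^{o(n)}$-time randomized algorithms for 3SAT with $n$ clauses and for Clique on $n$ vertices (Impagliazzo et al., 2001).

**Theorem D.2.** *Assume randomized ETH. Fix $k\ge1$ and a rational $\kappa>1$, and restrict the weights to $\{1,\kappa\}$.*

1. *No rank-$k$ no-regret learner runs in time $2^{o(d)}$ on every polynomial horizon $T=T(d)$.*
2. *If $\kappa>1+1/k$, no rank-$(k+1)$ no-regret learner runs in time $d^{\log d/(\log\log d)^{C}}$ on every polynomial horizon. Here $C$ is an absolute constant.*

Part 2 rests on the following gap problem.

**Lemma D.3.** *Fix $\delta>0$. From a 3SAT formula with $n$ clauses one can construct, in time $\mathrm{poly}(d)$, a rational orthogonal projector $\Pi\in\mathbb R^{d\times d}$ and a set $E\subseteq[d]^2$, where $\sqrt n\le\log d\le\sqrt n\,\mathrm{polylog}\,n$, with the following properties.*

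- *If the formula is satisfiable, some unit vector $z$ has $z^\top\Pi z=1-o(1)$ and $zz^\top$ supported on $E$.*
- *Otherwise, all unit vectors $z,z'$ in the range of $\Pi$ satisfy $\sum_{(i,j)\in E}z_i^2(z'_j)^2\le\delta$.*

## E EXTENSION TO OFFLINE WEIGHTED LOW-RANK APPROXIMATION

Applying Lemma D.1 to Algorithm 1 with $T=O(\delta^{-2}\log^2(d/\delta))$ gives the following.

**Corollary E.1.** *Let $A\in\mathbb R^{n\times d}$ with $d\ge3$, let the weights lie in $[1,\kappa]$, and let $0<\delta\le1/2$. A matrix $X$ of rank at most $k+1$ with $\|A-X\|_w^2\le\mathrm{OPT}_k+\delta\|A\|_w^2$ can be found with probability at least $2/3$ in time*

$$\mathrm{poly}(n)\cdot(d/\delta)^{O(\log(1/\delta)+\log\log d)}.$$

Both parts of Theorem D.2 are proved through offline instances with $\delta=1/\mathrm{poly}(d)$, so they apply to this problem as well.

## F MISSING PROOFS

We omit the round index when only one round is involved.

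### F.1 THE SPARE DIRECTION AND THE REFERENCE LEARNER

*Proof of Lemma 3.2.* Let $u_V$ and $u_F$ be the best fits to $x$ in $V$ and $F$, and put $r=u_F-u_V\in F$. The vector $x-u_F$ is $W$-orthogonal to $F$. Therefore $\|r\|_W^2=\ell(V)-\ell(F)$, and $f^\top W(x-u_V)=f^\top Wr$ for all $f\in F$.

Moving $u_V$ optimally along a unit vector $f\in F$ lowers the loss by $(f^\top Wr)^2/\|f\|_W^2\ge(f^\top Wr)^2/\kappa$. If $r=0$, the lemma is immediate. Otherwise, summing over the basis gives

$$\sum_f(f^\top Wr)^2\ge\frac{(r^\top Wr)^2}{\|r\|^2}\ge\|r\|_W^2 .$$

The average decrease is thus at least $(\ell(V)-\ell(F))/(\kappa n)$. $\square$

*Proof of Lemma 3.3.* Given any $y$, put $v=Qy$, $g=\frac12(I-Q)y$ and $x=v+W^{-1}g$. Then $y=v+2g$ and $v^\top g\ge0$, so

$$\|x\|_W^2=\|v\|_W^2+2v^\top g+\|g\|_{W^{-1}}^2\ge\|v\|^2+\|g\|^2/\kappa .$$

The linear map $y\mapsto x$ is therefore injective, and hence invertible. The same inequality gives the bounds on $v$ and $g$.

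Let $f_i$ be the eigenvectors of $Q$, and put $y_i=f_i^\top y$. The vector $\tilde v=\sum_{i\text{ selected}}q_iy_if_i/\pi_i$ lies in $F$ and has mean $v$. Since $\kappa q_i^2(1/\pi_i-1)\le\frac12q_i(1-q_i)$ whenever $q_i>0$,

$$\begin{aligned}\mathbb E\,\ell(F)&\le\|x-v\|_W^2+\kappa\,\mathbb E\|\tilde v-v\|^2\\&\le\|x-v\|_W^2+\tfrac12y^\top Q(I-Q)y\\&=\|x-v\|_W^2-2\|g\|^2+\tfrac12y^\top(I-Q)y.\end{aligned}$$

For the comparator, write $P^\perp=I-P$. Using $W\succeq I$,

$$\begin{aligned}\ell(U)&\ge\|x-v\|_W^2+\min_{u\in U}\{\|u-v\|^2-2g^\top(u-v)\}\\&=\|x-v\|_W^2+\|P^\perp v\|^2+2g^\top P^\perp v-\|Pg\|^2\\&=\|x-v\|_W^2-2\|g\|^2+\tfrac12y^\top P^\perp y+\tfrac12\|P^\perp v\|^2+\|Pg\|^2 .\end{aligned}$$

Subtracting,

$$\mathbb E\,\ell_t(F_t)-\ell_t(U)+\tfrac12D_t(U)\le\tfrac12\langle y_ty_t^\top,P-Q_t\rangle .$$

Sum over $t$ and apply Theorem B.1(2), using $\|y_t\|\le3\sqrt\kappa$. $\square$

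### F.2 GAUSSIAN EXPERTS

*Proof of Lemma 3.4.* We have $\|M\|_F\le2\sqrt k$. By (2), $\hat H\succeq\frac14I$, and $\hat H,\hat a,\hat s$ all have norm $O(1)$. Write $\bar N=\mathbb EN(U)$ and $\sigma^2=D_t(U^*)$.

**The surrogate is quadratic.** Since $x-U(\hat a+b)=(x-v-e)-Ub$,

$$\Phi=\Big[\|x-v-e\|_W^2-2g^\top Ub+2b^\top M^\top We\Big]+2b^\top s+\langle bb^\top,H\rangle .$$

The maps $b$ and $e$ are affine in $U$, and $s$ and $H$ are quadratic. So the bracket is quadratic. Subtracting $\Delta$ cancels the two remaining products and introduces only terms of degree at most two. Hence $\psi$ is quadratic.

On the ball $\|\xi\|\le1$, every quantity in (3) has norm $O(1)$. Evaluating $\psi$ at $\xi=0$ and at pairs $\pm\xi$ bounds its constant, linear and quadratic parts separately. This gives $\|G\|=O(1)$.

**The value at the comparator.** By optimality of $a^*$, we have $\|e^*\|^2\le\|e^*\|_W^2\le\kappa\sigma^2$. Also $\|U^{*\top}g\|^2\le k\sigma^2$. From (2) it follows that

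$$\|b(U^*)-(H^*)^{-1}U^{*\top}g\|+\|e(U^*)-e^*\|+\|s(U^*)-\hat s\|=O(\varepsilon\sigma),\qquad N(U^*)=O(\sigma^2).$$

Since $Wx=Wv+g$, the best coefficient vector for $x$ is $a^*+(H^*)^{-1}U^{*\top}g$. The vector $\hat a+b(U^*)$ is within $O(\varepsilon\sigma)$ of it. By Pythagoras, $\Phi(U^*)=\ell(U^*)+O(\varepsilon^2\sigma^2)$.

Next, $\|\mathbb Eb\|\le\sqrt{\bar N}$ and $\mathrm{tr}\,\mathbb Ebb^\top\le\bar N$. Therefore $|\Delta(U^*)|=O(\varepsilon)(\sigma^2+\bar N)$. Altogether,

$$\psi(U^*)\le\ell(U^*)+O(\sqrt\varepsilon)\,\sigma^2+O(\varepsilon)\,\bar N.\tag{6}$$

**The value under $\mu$.** By definition,

$$\mathbb E\Delta=2\sum_i\mathrm{Cov}(b_i,s_i)+\sum_{i,j}\mathrm{Cov}(b_ib_j,H_{ij}).$$

Since $\Sigma\in\mathcal K$, the mean of $\xi$ has norm at most $\varepsilon$ and its covariance is at most $\varepsilon^2I$.

Let $\xi_i\in\mathbb R^d$ be the $i$th column of $U-M$, so that $s_i=\xi_i^\top We$. Third central moments vanish, so

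$$\mathrm{Cov}(b_i,s_i)=\mathrm{Cov}\big(b_i,\ \xi_i^\top W\,\mathbb Ee\big)+\mathrm{Cov}\big(b_i,\ (\mathbb E\xi_i)^\top We\big).$$

In both terms the second argument has standard deviation at most $\varepsilon\kappa\sqrt{\bar N}$. For the first term this follows from the covariance bound, and for the second from the bound on the mean. As $\mathrm{Var}\,b_i\le\bar N$, we get $|\mathrm{Cov}(b_i,s_i)|\le2\varepsilon\kappa\bar N$.

The Poincaré inequality gives $\mathrm{Var}\,H_{ij}\le4\varepsilon^2\kappa^2\,\mathbb E\|U\|_F^2=O(\varepsilon^2)$. The fourth-moment bound gives $\mathrm{Var}(b_ib_j)\le3\bar N^2$. Hence $|\mathbb E\Delta|=O(\varepsilon)\bar N$, and

$$\mathbb E\,\ell(U)\le\mathbb E\Phi\le\mathbb E\psi+\big(O(\varepsilon)-\sqrt\varepsilon\big)\bar N.\tag{7}$$

Add (6) and (7). For small $\varepsilon$ the total coefficient of $\bar N$ is negative, so that term can be dropped. Finally, $\mathbb E\psi-\psi(U^*)=\langle G,\Sigma-\Sigma^*\rangle$. $\square$

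### F.3 REGRET BOUND

*Proof of Lemma 3.5.* The expert's state is a deterministic function of the stream and the advice. We choose the advice one phase at a time, maintaining $\|\xi^*\|^2\le k$. This holds initially because $M=0$.

**Choosing the advice.** At the start of a phase, $M$ is determined by the earlier advice. Give the phase the coreset that Theorem C.1 provides for this $M$. End the phase in the first round $t_1$ with

$$\xi^{*\top}S_{t_1}\xi^*\ge\varepsilon^4/2,$$

or in round $t_1=T$ if there is no such round.

In the first case, since $\mathrm{tr}\,S_{t_1}\le k$, some signed eigenvector $f$ of $S_{t_1}$ has $f^\top\xi^*\ge\gamma$. The advice names it, and

$$\|\xi^*-\gamma f\|^2\le\|\xi^*\|^2-\gamma^2 .$$

So the invariant persists, and there are at most $1+k/\gamma^2=O_\varepsilon(1)$ phases. An indexed row of $U^*$, a round, and a signed index each take $O(\log(dT))$ bits. This gives the stated length.

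**Regret within a phase.** Assume $t_1>t_0$, and let $t=t_1-1$. We claim that

$$\Sigma_\theta=(1-\theta)\Sigma_t+\theta\Sigma^*\in\mathcal K\quad\text{for small }\theta>0 .$$

Only the spectral constraint needs checking. The matrix $B_\theta=\varepsilon^2I-(1-\theta)S_t$ is positive definite, and the constraint is equivalent to $\theta\,\xi^{*\top}B_\theta^{-1}\xi^*\le1$. Let $P_0$ project onto the kernel of $\varepsilon^2I-S_t$. Then

$$\lim_{\theta\to0}\theta\,\xi^{*\top}B_\theta^{-1}\xi^*=\frac{\|P_0\xi^*\|^2}{\varepsilon^2}\le\frac{\xi^{*\top}S_t\xi^*}{\varepsilon^4}<\frac12,$$

which proves the claim.

By optimality and convexity,

$$J_t(\Sigma_t)\le J_t(\Sigma_\theta)\le(1-\theta)J_t(\Sigma_t)+\theta J_t(\Sigma^*),$$

so $J_t(\Sigma_t)\le J_t(\Sigma^*)$. Theorem B.1(3) and $\|\Sigma^*\|_p\le k+1$ now give

$$\sum_{i=t_0}^{t_1-2}\langle G_i,\Sigma_i-\Sigma^*\rangle\le\frac{(k+1)^2}{2\eta}+O(\eta T\ln\nu)=O\big(\sqrt{T\log d}\big).$$

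Apply Lemma 3.4 to these rounds. Each phase has at most two other rounds, and each of those costs at most $1$. Summing over the phases proves the lemma. $\square$

*Proof of Theorem 3.1.* Take an orthonormal basis of an optimal subspace, and round its entries toward zero to multiples of $1/(4dkT)$. This moves it by at most $1/(4T)$ in Frobenius norm, so the result $U^*$ is admissible. The original best-fit coefficients have norm at most $1$. Reusing them shows that $L(U^*)\le\mathcal C+O(1)$.

Algorithm 1 runs $\exp(O_\varepsilon(\log T\log(dT)))$ copies, each in polynomial time. Their proposals do not depend on the selections of multiplicative weights. Conditioning on the proposals and applying Theorem B.1(1), and then Lemma 3.5, gives

$$\sum_t\mathbb E\,\ell_t(U_t)\le L(U^*)+K\sqrt\varepsilon\,D(U^*)+O_\varepsilon\big(\sqrt{T\log T\log(dT)}\big)$$

for some $K=\mathrm{poly}(k,\kappa)$ that does not depend on $\varepsilon$.

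The space $\mathrm{col}(U_t)+F_t$ has dimension at most $4\kappa k$ and loss at most $\ell_t(F_t)$. Apply Lemma 3.2 with $\tau=1/(4\kappa^2k)$, followed by Lemma 3.3:

$$\sum_t\mathbb E\,\ell_t(V_t)\le L(U^*)+\Big(K\sqrt\varepsilon-\frac\tau2\Big)D(U^*)+O_\varepsilon\big(\sqrt{T\log T\log(dT)}\big).$$

Choose a sufficiently small $\varepsilon=1/\mathrm{poly}(k,\kappa)$ with $K\sqrt\varepsilon\le\tau/2$. The middle term is then nonpositive. $\square$

### F.4 LOWER BOUND

*Proof of Lemma D.1.* Discard zero rows. For each row $A_i$, choose a power of two $c_i$ with $\|A_i\|_w\le c_i<2\|A_i\|_w$. In each round, independently draw $i$ with probability proportional to $c_i^2$ and present $A_i/c_i$ with its weights.

A subspace chosen before the draw has expected loss equal to its offline cost divided by $\sum_ic_i^2$, and this sum is at most $4\|A\|_w^2$. So the cheapest of $V_1,\dots,V_T$ has expected offline cost at most $\mathrm{OPT}_k+\frac\delta2\|A\|_w^2$. Since $\mathrm{OPT}_k\le\|A\|_w^2$, Markov's inequality shows that a run succeeds with probability at least $\delta/4$. Repeat and keep the best result. $\square$

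*Proof of Lemma D.3.* We use the quasilinear PCP theorem of Dinur (2007), together with her degree reduction. They map the formula in polynomial time to a regular constraint graph on $m$ vertices, where $n\le m\le n\,\mathrm{polylog}\,n$, over a fixed alphabet $\Gamma$. A satisfiable formula gives a satisfiable graph. Otherwise, every labeling violates at least a fixed fraction $\rho>0$ of the edges.

Call two labeled vertices $(q,a)$ and $(q',a')$ *compatible* if they satisfy all constraints between $q$ and $q'$, and if $a=a'$ whenever $q=q'$. Let $\pi$ be the equal mixture of a uniform directed edge and a uniform pair $(q,q)$. Both marginals of $\pi$ are uniform.

Suppose the formula is unsatisfiable, and label the two ends of a pair drawn from $\pi$ using two labelings. If the labelings differ on a fraction $\beta$ of the vertices, the pair is incompatible with probability at least

$$\tfrac12\beta+\tfrac12(\rho-\beta)=\rho/2.\tag{8}$$

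**Construction.** Let $s=\lceil2\sqrt m/\rho\rceil$ and $r=2|\Gamma|s$. Coordinates are indexed by $([m]\times\Gamma)^r$. A pair of tuples lies in $E_0$ if all $r^2$ cross pairs are compatible.

Inside $\mathbb R^{[m]\times\Gamma}$, let $\mathcal A$ be the space of constant functions. Let $\mathcal B$ be the space of functions $f$ with $\sum_af(q,a)=0$ for every $q$. For $I\subseteq[r]$, let $\mathcal L_I$ be the tensor product with factor $\mathcal A$ at the positions in $I$ and $\mathcal B$ elsewhere. These spaces are mutually orthogonal and have rational projectors. Put $\mathcal L=\bigoplus_{|I|\ge s}\mathcal L_I$.

**Completeness.** Let $z_0\in\mathbb R^{[m]\times\Gamma}$ be the normalized indicator of a satisfying labeling. It lies in $\mathcal A\oplus\mathcal B$, and its component in $\mathcal A$ has squared norm $1/|\Gamma|$. For $z=z_0^{\otimes r}$, the matrix $zz^\top$ is supported on $E_0$. The projection of $z$ onto $\mathcal L$ has squared norm $\Pr[\mathrm{Bin}(r,1/|\Gamma|)\ge s]=1-o(1)$.

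**Soundness.** Let $z=\sum_Iz_I\in\mathcal L$ be a unit vector. Its squared entries form a distribution on pairs $(\vec q,\vec a)$. For fixed $\vec q$, the vectors $z_I(\vec q,\cdot)$ are mutually orthogonal, and $z_I$ does not depend on $(q_i)_{i\in I}$. The distribution can therefore be sampled in three steps:

1. Draw $I$ and $(q_i)_{i\notin I}$.
2. Draw $(q_i)_{i\in I}$ uniformly and independently.
3. Draw $\vec a$ given $\vec q$.

Do this independently for two unit vectors $z,z'\in\mathcal L$. Fix all the randomness except $s$ of the uniform vertices on each side, which we call $q_1,\dots,q_s$ and $q'_1,\dots,q'_s$. Each side's labels are now a function of its own vertices.

Compare this with a planted experiment that picks $i,j\in[s]$ uniformly and draws $(q_i,q_j')$ from $\pi$. Fixing $i$, $j$ and the other vertices leaves two labelings. By (8), the planted outcome lies outside $E_0$ with probability at least $\rho/2$.

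The planted density relative to the uniform one is $s^{-2}\sum_{i,j}m^2\pi(q_i,q'_j)$. Each summand $m^2\pi(q_i,q_j')$ has conditional mean $1$ given either argument, so the summands are pairwise uncorrelated. Each has second moment at most $m$. The total variation distance is thus at most $\sqrt m/(2s)\le\rho/4$. Consequently the original outcome lies in $E_0$ with probability at most $1-\rho/4$.

**Amplification.** Choose a constant $c$ with $(1-\rho/4)^c\le\delta$. Let $\Pi$ project onto $\mathcal L^{\otimes c}$, and let $E$ require $E_0$ in all $c$ blocks. Completeness is witnessed by $z^{\otimes c}$.

For soundness, condition on all blocks but one, on both sides. The two remaining blocks are independent, and their laws are the squared entries of unit vectors in $\mathcal L$. So the pair lies in $E_0$ with conditional probability at most $1-\rho/4$. The chain rule gives the bound $\delta$. Finally, $d=(m|\Gamma|)^{rc}$ has the stated size. $\square$

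*Proof of Theorem D.2.* By Lemma D.1, a no-regret learner achieves any prescribed inverse-polynomial offline accuracy on a polynomial horizon. Given a matrix $B$ and weights $w$, set $A_{ij}=B_{ij}/w_{ij}$. Then

$$\mathrm{gain}(X):=\|A\|_w^2-\|A-X\|_w^2=2\langle B,X\rangle-\|X\|_w^2 .$$

**Part 1.** Take a graph on $n$ vertices with clique number $\omega$. Let $B=I_n$. Let $w_{ij}=1$ on edges and $w_{ij}=\kappa$ elsewhere, including the diagonal. The best multiple of $ab^\top$ has gain

$$\frac{(a^\top b)^2}{\sum_{i,j}w_{ij}a_i^2b_j^2}\le\frac{\big(\sum_i|a_ib_i|\big)^2}{\sum_{i,j}w_{ij}|a_ib_i||a_jb_j|}$$

whenever $a^\top b\ne0$. The inequality uses the symmetry of $w$ and the AM–GM inequality, and it is an equality when $a=b$.

The optimal rank-one gain is therefore $1/\min_p p^\top wp$, where $p$ ranges over probability vectors. By Motzkin & Straus (1965), the adjacency form has maximum $1-1/\omega$ over such vectors. So the optimal gain is $\omega/(\omega+\kappa-1)$. Consecutive values differ by $\Omega(n^{-2})$, so inverse-polynomial accuracy determines $\omega$.

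For $k>1$, use $A\oplus n^4I_{k-1}$, with weight $1$ on all new entries. Its rank-$k$ optimum is at most $\mathrm{OPT}_1(A)\le n$. An optimal matrix $X$, written in blocks, thus has

$$\|X_{12}\|_F,\ \|X_{21}\|_F,\ \|X_{22}-n^4I\|_F\le\sqrt n .$$

The Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$ has rank at most one and lies within $O(n^{-3})$ of $X_{11}$ in Frobenius norm. The two optima hence differ by $O(n^{-5/2})$, and $\omega$ can again be recovered. Since $d=n+k-1$, time $2^{o(d)}$ would contradict randomized ETH.

**Part 2.** Let $h=k+1$, so that $h/\kappa<k$. Apply Lemma D.3 with $\delta$ small enough that $h/\kappa+h^2\delta<k$. Let $B$ be the direct sum of $k$ copies of $\Pi$. Put weight $1$ on the copy of $E$ in each diagonal block, and weight $\kappa$ elsewhere.

If the formula is satisfiable, the direct sum of $k$ copies of $zz^\top$ has rank $k$ and gain $k-o(1)$.

Suppose it is not. For unit vectors $z,z'$ in the range of $B$, summing over the blocks shows that $zz'^\top$ has squared mass at most $\delta$ on the entries of weight $1$. Let $X$ have rank at most $h$. Put $Z=\sum_iz_iz_i'^\top$, where the sum is over the singular vector pairs of $BXB$ with nonzero singular value. These vectors lie in the range of $B$, and

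$$\langle B,X\rangle=\mathrm{tr}(BXB)\le\langle Z,BXB\rangle=\langle Z,X\rangle .$$

We have $\|Z\|_F^2\le h$. By the triangle inequality, $Z$ has squared mass at most $h^2\delta$ on the entries of weight $1$. Therefore

$$\mathrm{gain}(X)\le2\langle Z,X\rangle-\|X\|_w^2\le\sum_{i,j}\frac{Z_{ij}^2}{w_{ij}}\le\frac h\kappa+h^2\delta .$$

The two cases are separated by a constant, and $\|A\|_w^2$ is at most the dimension. By Lemma D.1, a rank-$h$ no-regret learner therefore decides satisfiability on a polynomial horizon. Here $\log^2d\le n\,\mathrm{polylog}\,n$ and $\log\log d=\Theta(\log n)$. For a large enough absolute constant $C$, the running time in the theorem would be $2^{o(n)}$, contradicting randomized ETH. $\square$
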